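\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\pair}{\mathrm{pair}}

\begin{document}

\title{The Slowest Networks for Sequential Estimation of Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascade spreads deterministically from one of $n$ candidate vertices, and every vertex is observed through noise at each time step. We ask which network hides the source the longest. For every maximum degree $k$, and every confidence radius away from a critical value, we determine to first order the largest possible value of the optimal expected run time. For exact location with error probability $\alpha$ it is $(1-\alpha)\max\{\sqrt{2\log n/I_1},\,\log k/\min(I_0,I_1)\}$, where $I_0,I_1$ are the two Kullback--Leibler divergences between the signal distributions. Under the pairwise error constraint of Sridhar and Poor it is governed instead by Hoeffding's tradeoff between error probabilities $1/k$ and $1/n$, and it falls from order $\log n$ to order $\sqrt{\log n}$ at an explicit critical radius. We also show that all graphs, finite or infinite, obey a common sharp deadline: by then the affected set can be recovered exactly, and later observations are asymptotically useless.
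\end{abstract}

\begin{IEEEkeywords}
Network cascade, sequential estimation, extremal graphs, list decoding, error exponents
\end{IEEEkeywords}

\section{Introduction}

An infection, a rumor or a piece of malware usually reveals itself through unreliable signals. An observer who wants to find its origin must wait for evidence to accumulate, and the length of the wait depends on the network. Sridhar and Poor \cite{SP20,SP23} showed that with $n$ candidate sources it is of order $\log\log n$ on regular trees, and a power of $\log n$ on lattices.

These examples leave open how bad a network can be. A poorly connected network is slow because few vertices become affected. A highly connected network can be slow as well, because many sources may affect almost the same vertices. Which networks combine these obstacles most effectively? Is there a time after which, on every network, further observation is pointless?

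In this paper we answer both questions with sharp constants, for both error criteria of \cite{SP20} and with arbitrary degrees and confidence radii. Two explicit families, which we call combs and fans, turn out to be the slowest. Proving that nothing is slower rests on two facts. First, in a graph of maximum degree $k$, the number of sources whose cascades nearly agree with a given one is only \emph{linear} in $k$, although these sources can be many steps apart. Second, any large family of distinct affected sets is, at each time step, essentially at least as informative as the family of singletons or the family of their complements.

\subsection{The cascade and its observations}

We use the model of \cite{SP20}. A \emph{network} is a connected, locally finite graph $G$, finite or infinite, together with a set $V_n$ of $n$ candidate vertices. Write $d$ for the graph distance and $\N_v(t)$ for the ball of radius $t$ around $v$. Under $\PP_v$ the source is $v\in V_n$, and the signals $y_w(t)$, $t=0,1,\dots$, are independent, with law $Q_1$ if $w\in\N_v(t)$ and law $Q_0$ otherwise. The signals at time $t$ are collectively denoted by $y(t)$.

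The laws $Q_0\ne Q_1$ are fixed and mutually absolutely continuous. Put $\ell=\log(dQ_1/dQ_0)$ and
\[
I_1=\E_{Q_1}\ell,\qquad I_0=-\E_{Q_0}\ell,\qquad I_*=\min(I_0,I_1).
\]
We assume $I_0,I_1<\infty$. For $\lambda\in[0,1]$ let
\[
\psi_0(\lambda)=-\log\E_{Q_0}e^{\lambda\ell},\qquad
\psi_1(\lambda)=-\log\E_{Q_1}e^{-\lambda\ell}.
\]
Then $\psi_1(\lambda)=\psi_0(1-\lambda)$. Each $\psi_j$ is concave and continuously differentiable on $[0,1]$, vanishes at both endpoints, and has $\psi_j'(0)=I_j$. We write $b=\psi_0(1/2)>0$.

\subsection{Formulation as an extremal problem}

A sequential estimator consists of a stopping time $T$ and an output $D\in V_n$, and may be randomized. For an integer confidence radius $R\ge0$ and $\alpha\in(0,1)$, the two constraints introduced in \cite{SP20} are
\begin{align}
\PP_v(d(D,v)>R)&\le\alpha &&\text{for all } v\in V_n, \label{eq:tot}\\
\PP_v(D=u)&\le\alpha/n &&\text{whenever } d(u,v)>R. \label{eq:pair}
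\end{align}
We call them the \emph{total} and \emph{pairwise} constraints; the second implies the first. Let $T^*_\tot$ and $T^*_\pair$ be the infimum of $\max_v\E_v[T]$ under each.

If $\N_u(s)=\N_v(s)$ for some $s$, then $\PP_u$ and $\PP_v$ differ in finitely many signals and can never be told apart with arbitrarily small error. Call a network \emph{identifiable} if this happens for no two candidates. For $3\le k\le n$, our goal is to find
\[
W_\tot=\sup T^*_\tot,\qquad W_\pair=\sup T^*_\pair,
\]
where the suprema are over identifiable networks with $n$ candidates and maximum degree at most $k$. When $k=n$ we impose no degree bound at all. We assume no symmetry of $G$, and $V_n$ need not be a ball. Corollary \ref{cor:deadline} removes identifiability too.

\subsection{Related work}

The closest work is \cite{SP20}, which bounds $T^*_\pair$ on graphs satisfying $|\N_u(s)\setminus\N_v(s)|=|\N_v(s)\setminus\N_u(s)|>0$. Its upper bound implies a time $O(\log n)$ on that class, with a constant that does not match its lower bound. The papers \cite{SP21,SP23} measure error by expected distance. They obtain first-order asymptotics on regular trees and the order $(\log n)^{1/(m+1)}$ on $\mathbb Z^m$. Sridhar, Routtenberg and Poor \cite{SRP23} treat random cascades on infinite graphs of bounded degree. Their result implies a time $O(\sqrt{\log n})$, with a distance error of the same order. None of these papers allows the degree to grow, and to our knowledge the extremal problem has not been posed before.

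In the snapshot model of Shah and Zaman \cite{SZ11}, hiding a source has been studied by designing the spreading rule \cite{Fanti} and by modifying the network \cite{Waniek}. Those works do not concern the delay caused by noisy observations.

We borrow several ideas. The factor $1-\alpha$ comes from the device of stopping at time zero at random \cite{PPV11}. Our extremal networks imitate pulse-position codes \cite{Verdu90}, and their analysis uses a computation familiar from the random energy model \cite{Derrida81}. Tracking the posterior probability of the truth goes back to Burnashev \cite{Burnashev76}. We combine it with a theorem of Balogh and Bollob\'as on set systems \cite{BB05}.

\section{Asymptotic behavior of the slowest networks}
\label{sec:results}

We begin with the log-likelihood ratios. A \emph{site} is a vertex--time pair $(w,s)$. The sites affected by $v$ up to time $t$ form the \emph{cone}
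\[
C_v(t)=\{(w,s): d(v,w)\le s\le t\}.
\]
Let $\rho_t(u,v)=|C_u(t)\triangle C_v(t)|$. For a finite set $A$ of sites let $S(A)=\sum_{(w,s)\in A}\ell(y_w(s))$. The log-likelihood ratio of $v$ against $u$ is $Z_{vu}(t)=S(C_v(t))-S(C_u(t))$. Markov's inequality gives
\begin{align}
\PP_v(Z_{vu}(t)\le0)&\le e^{-b\rho_t(u,v)},\label{eq:bhat}\\
\PP_v(S(A)\ge x)&\le e^{-x}\quad\text{if $v$ affects no site of $A$}.\label{eq:null}
\end{align}
The analogue of \eqref{eq:bhat} holds on any subset of the sites. If $v$ affects all of $A$, then $\PP_v(S(A)<x)\le e^{\lambda x-|A|\psi_1(\lambda)}$. Taking $\lambda$ small, for all $\epsilon,\gamma,K>0$ we find $\beta>0$ such that, for such $A$,
\begin{equation}
\PP_v\big(S(A)<(1+\tfrac\epsilon2)\log n\big)\le n^{-\beta}\label{eq:conepass}
\end{equation}
whenever $I_1|A|\ge(1+\epsilon)\log n$, and
\begin{equation}
\PP_v\big(S(A)<I_1|A|-\gamma L\big)\le e^{-\beta L}\label{eq:tripass}
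\end{equation}
whenever $|A|\le KL$.

If $d(u,v)>R$, the $i$th vertex of a geodesic from $v$ to $u$ is affected by $v$ but not by $u$ at the times $i\le s\le R-i$. The number of these sites up to time $t$ is
\[
a_R(t)=|\{(i,s)\in\mathbb Z^2: 0\le i\le s\le t,\ i+s\le R\}|.
\]
This is nondecreasing in $R$ and $t$. It exceeds $t^2/2$ for $t\le R/2$ and equals $\lfloor(R+2)^2/4\rfloor$ for $t\ge R$. Put
\[
H_j(\lambda,t)=a_R(t)\big(\lambda I_1+\psi_0(\lambda)\big)+t\,\psi_j(\lambda),
\]
and for $c>0$ consider the conditions
\begin{align}
I_1t^2/2&\ge c\log n,\label{eq:far}\\
I_1a_R(t)+I_*t&\ge c\log k,\label{eq:neartot}\\
H_j(\lambda,t)&\ge c\big((1-\lambda)\log k+\lambda\log n\big).\label{eq:nearpair}
\end{align}
Let $\tau_\tot(c)$ be the least integer $t\ge0$ satisfying \eqref{eq:far} and \eqref{eq:neartot}. Let $\tau_\pair(c)$ be the least integer $t\ge0$ satisfying \eqref{eq:far} such that, for each $j\in\{0,1\}$, some $\lambda\in[0,1]$ satisfies \eqref{eq:nearpair}.

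Theorems \ref{thm:lower}--\ref{thm:tot} show that, under either constraint,
\[
(1-\alpha-\epsilon)\,\tau(1-\epsilon)\le W\le(1-\alpha+\epsilon)\,\tau(1+\epsilon).
\]
In all three, $\alpha,\epsilon\in(0,1)$ are fixed and $n\ge n_0(Q_0,Q_1,\alpha,\epsilon)$, while $3\le k\le n$ and $R\ge0$ are arbitrary. In the proofs we let $n\to\infty$ along an arbitrary sequence of parameters, networks and sources, which gives this uniformity. We write w.h.p.\ for ``with probability $1-o(1)$''. By monotonicity in $\epsilon$ we may assume $\epsilon<\alpha$.

\subsection{Two slow networks}

\begin{theorem}\label{thm:lower}
We have $W_\tot\ge(1-\alpha-\epsilon)\tau_\tot(1-\epsilon)$ and $W_\pair\ge(1-\alpha-\epsilon)\tau_\pair(1-\epsilon)$.
\end{theorem}

\begin{proof}
We use two constructions. In a comb, the $n$ cones are disjoint and as small as possible. In a fan, about $k/2$ cones agree except along geodesics and at one private site per time step.

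Let $t=\tau(1-\epsilon)-1$ for the constraint in question, and let $a=a_R(t)$. Each construction has distinguished candidates $u_i$, each farther than $R$ from every other candidate, so $\PP_{u_i}(D=u_i)\ge1-\alpha$. With $F_i=\{T\le t,\,D=u_i\}$, it suffices to prove
\begin{equation}
\min_i\PP_{u_i}(F_i)=o(1),\label{eq:goal}
\end{equation}
since then $\E_{u_i}[T]\ge(1-\alpha-o(1))(t+1)$ for some $i$. Suppose $Y_i$ is the log-likelihood ratio of $\PP_{u_i}$ against some measure $\PP_*$ up to time $t$. The $F_i$ are disjoint, so every estimator satisfies
\begin{equation}
\frac1m\sum_{i=1}^m\PP_{u_i}(F_i)\le\max_i\PP_{u_i}(Y_i>x)+\frac{e^x}{m}.\label{eq:converse}
\end{equation}

\emph{The comb.} Suppose \eqref{eq:far} fails for $c=1-\epsilon$. Attach a path of length $R+t+1$ to each of the first $n$ vertices of a half-line, and let the free ends $u_1,\dots,u_n$ be the candidates. The maximum degree is $3$. The candidates reach remote points of the half-line at different times, so the network is identifiable. Let all signals have law $Q_0$ under $\PP_*$. Under $\PP_{u_i}$, the ratio $Y_i$ is a sum of $(t+1)(t+2)/2$ i.i.d.\ terms of mean $I_1$. The weak law of large numbers and \eqref{eq:converse}, with $m=n$ and $x=(1-\epsilon/2)\log n$, give \eqref{eq:goal}.

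\emph{The fans.} From now on \eqref{eq:far} holds, so $t\to\infty$. Let $m=\lfloor(k-1)/2\rfloor\ge k/4$ and $h=\lfloor R/2\rfloor+1$. To a hub $o$ attach $m+1$ paths of length $h$, the spokes, with free ends $u_0,\dots,u_m$. Let $p_i$ be the neighbor of $o$ on spoke $i$. Add $m$ half-lines, with first vertices $z_1,\dots,z_m$ joined to $o$.
\begin{itemize}
\item In the fan of type $0$, also join $z_i$ to $p_i$.
\item In the fan of type $1$, also join $z_i$ to every $p_l$ with $l\ne i$.
\end{itemize}
The candidates are $u_0,\dots,u_m$ and $n-m-1$ vertices of the first half-line that are farther than $R$ from $z_1$. Degrees are at most $2m+1\le k$, and $d(u_i,u_l)=2h>R$. We have $d(u_l,z_i)=h$ if $z_i$ is joined to $p_l$, and $d(u_l,z_i)=h+1$ otherwise. Hence any two candidates reach the remote points of some half-line at different times, and the network is identifiable.

Consider the fan of type $j$. The cones of $u_0,\dots,u_m$ differ only on the following disjoint sets.
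\begin{itemize}
\item Spoke $i$ carries a set $A_i$ of sites affected by $u_i$ alone. Its size is $a_{2h-1}(t)=a+O(\sqrt a)$, since $2h-1\in\{R,R+1\}$.
\item Half-line $i$ carries a set $J_i$ of $\max(t-h+1,0)\le t$ sites, with law $Q_{1-j}$ under $u_i$ and $Q_j$ under the other $u_l$.
\end{itemize}
Obtain $\PP_*$ from $\PP_{u_0}$ by giving the sites of $A_0$ the law $Q_0$. Then $Y_0=S(A_0)$ and $Y_i=S(A_i)+(-1)^jS(J_i)$ for $i\ge1$.

\emph{Total constraint.} Here \eqref{eq:neartot} fails, which forces $k\to\infty$. Choose $j$ with $I_{1-j}=I_*$. Under $\PP_{u_i}$, the sum $Y_i$ has $O(\log k)$ terms and mean at most $(1-\epsilon+o(1))\log k$. So \eqref{eq:converse} with $x=(1-\epsilon/2)\log k$ gives \eqref{eq:goal}.

\emph{Pairwise constraint.} Choose $j$ such that \eqref{eq:nearpair} fails for all $\lambda$, and put $L=\log n$. By \eqref{eq:pair},
\[
\frac\alpha n\ge\frac1m\sum_{i=1}^m\PP_{u_i}(F_0)=\E_{u_0}\big[\mathbf 1_{F_0}\Lambda e^{-Y_0}\big],
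\]
where $\Lambda=\frac1m\sum_{i=1}^me^{Y_i}$. We will show that $\Lambda e^{-Y_0}\ge n^{-1+\epsilon/2}$ w.h.p.\ under $\PP_{u_0}$, which forces $\PP_{u_0}(F_0)=o(1)$.

Taking $\lambda=1/2$ shows that $a,t=O(L)$. Passing to a subsequence, assume $a/L\to\bar a$, $|J_1|/L\to\bar t$ and $\log k/L\to\delta$. Then $Y_0/L\to I_1\bar a$ in probability, and $\Phi=\bar a\psi_0+\bar t\psi_j$ satisfies
\begin{equation}
\Phi(\lambda)+\lambda I_1\bar a\le(1-\lambda)\delta+\lambda(1-\epsilon)\label{eq:Phi}
\end{equation}
on $[0,1]$. Define the continuous functions $\Gamma(\lambda)=\Phi(\lambda)-\lambda\Phi'(\lambda)$ and $g=-\Phi'-\Gamma$.

Fix $\lambda$ with $\lambda=0$ or $\Gamma(\lambda)<\delta$, and a small $\eta>0$. Under $\PP_{u_0}$ the variables $Y_1,\dots,Y_m$ are i.i.d. When the law of $Y_1$ is tilted by $e^{\lambda Y_1}$, the weak law gives $Y_1/L\to-\Phi'(\lambda)$. Undoing the tilt,
\[
p:=\PP_{u_0}\big(|Y_1+L\Phi'(\lambda)|\le\eta L\big)\ge e^{-L(\Gamma(\lambda)+2\eta)}.
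\]
Either $p\to1$ (if $\lambda=0$) or $mp\to\infty$. By Chebyshev's inequality, w.h.p.\ at least $mp/2$ of the $Y_i$ lie in this window. Hence w.h.p.
\begin{equation}
\Lambda\ge e^{L(g(\lambda)-4\eta)}.\label{eq:rem}
\end{equation}

Let $\lambda_*$ be the least solution of $\Gamma(\lambda)=\delta$ in $[0,1]$, or $1$ if there is none. We claim $g(\lambda_*)\ge I_1\bar a-1+\epsilon$. If $\delta=0$, then $\lambda_*=0$, and we divide \eqref{eq:Phi} by $\lambda$ and let $\lambda\downarrow0$. If $\Gamma(\lambda_*)=\delta>0$, then $g(\lambda_*)=((1-\lambda_*)\delta-\Phi(\lambda_*))/\lambda_*$, and \eqref{eq:Phi} applies directly. If there is no solution, then $g(1)=0$, and we use \eqref{eq:Phi} at $\lambda=1$.

Since $\Gamma(0)=0$, the bound \eqref{eq:rem} is available at $\lambda_*$ when $\delta=0$, and at every $\lambda<\lambda_*$ when $\delta>0$. Taking $\lambda$ close to $\lambda_*$ and $\eta$ small finishes the proof.
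\end{proof}

\subsection{The geometry of cones}

Next we show that every graph shares the features that limit combs and fans. The first is that $\N_u(s)\subseteq\N_v(s)$ implies $\N_u(s+1)\subseteq\N_v(s+1)$. Therefore
\begin{equation}
\N_u(t)\not\subseteq\N_v(t)\ \Longrightarrow\ \N_u(s)\not\subseteq\N_v(s)\ \text{ for all } s\le t.\label{eq:persist}
\end{equation}
Also, if $d(u,v)>2t$, then $C_u(t)$ and $C_v(t)$ are disjoint and each has more than $t^2/2$ sites. The difficult rivals of $v$ are thus those in
\[
B_t(v,M)=\{u\in V_n: d(u,v)\le2t,\ \rho_t(u,v)\le M\},
\]
for an integer $M\ge1$. There can be about $k^r$ vertices at distance $r$ from $v$, but only one factor of $k$ survives in this set.

\begin{lemma}\label{lem:count}
Every $u\in B_t(v,M)$ has $d(u,v)\le2\sqrt M$, and
\[
|B_t(v,M)|\le k(M+1)^{2\sqrt M}.
\]
\end{lemma}

\begin{proof}
Let $u\in B_t(v,M)$ and $r=d(u,v)\ge1$. For $s<r/2$ the balls $\N_u(s),\N_v(s)$ are disjoint and have at least $s+1$ vertices each. Summing gives $M\ge r^2/4$.

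The second claim is trivial if $k=n$, so assume degrees are at most $k$. Run a walk from $v$ that always moves to a uniformly chosen neighbor one step farther from $v$, and dies if there is none. Suppose that after $i<r$ steps it is on a geodesic from $v$ to $u$. At least one move keeps it on such a geodesic. Any other move leads to a vertex $w$ with
\[
d(v,w)=i+1,\qquad d(u,w)\in\{r-i,\,r-i+1\}.
\]
If $i<\lfloor r/2\rfloor$, then $d(v,w)<d(u,w)$ and $d(v,w)\le t$. If $i>\lfloor r/2\rfloor$, then $d(u,w)<d(v,w)$ and $d(u,w)\le\lceil r/2\rceil\le t$. In both cases $w$ carries a site of $C_u(t)\triangle C_v(t)$, so there are at most $M$ such moves.

The walk therefore stays on a geodesic with probability at least $1/(M+1)$ when $i\ne\lfloor r/2\rfloor$, and at least $1/k$ when $i=\lfloor r/2\rfloor$. It is at $u$ after $r$ steps with probability at least $k^{-1}(M+1)^{1-r}$. Hence $B_t(v,M)$ has at most $k(M+1)^{r-1}$ vertices at distance $r$. Sum over $1\le r\le2\sqrt M$ and add $v$.
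\end{proof}

We also need to know that the rivals of $v$ can be reached in few directions. Given $R,t,M$, let $q=\min(t,\lfloor R/2\rfloor)$. An \emph{$M$-triangle at $v$} is a set
\[
\{(x_i,s):0\le i\le s\le t,\ i+s\le R\},
\]
where $v=x_0,x_1,\dots,x_q$ is a path with $\deg x_i\le M$ for $i<q$. It consists of $a_R(t)$ sites of $C_v(t)$, all at times at most $R$. There are at most $M^{R/2}$ such triangles at $v$.

\begin{lemma}\label{lem:tri}
If $u\in B_t(v,M)$ and $d(u,v)>R$, then some $M$-triangle at $v$ is disjoint from $C_u(t)$, and some $M$-triangle at $u$ is disjoint from $C_v(t)$.
\end{lemma}

\begin{proof}
Follow a geodesic $x_0,x_1,\dots$ from $v$ to $u$. Disjointness holds because $d(u,x_i)>R-i$. For $i<q$, each neighbor $w$ of $x_i$ has $d(v,w)\le i+1$ and $d(u,w)\ge R-i>i+1$. So $(w,i+1)\in C_v(t)\setminus C_u(t)$, and $\deg x_i\le M$. The second statement is symmetric.
\end{proof}

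\subsection{An optimal estimator for the pairwise constraint}

\begin{theorem}\label{thm:pair}
We have $W_\pair\le(1-\alpha+\epsilon)\tau_\pair(1+\epsilon)$.
\end{theorem}

\begin{proof}
We let each candidate try to rule out all of its rivals at a fixed time. Evidence on a triangle at $v$ is shared by many rivals, so it can be tested near its mean. Only the remaining evidence must withstand a union bound over about $k$ rivals.

Let $t=\tau_\pair(1+\epsilon)$, $a=a_R(t)$, $L=\log n$ and $M=\lceil3L/b\rceil$. Taking $\lambda=1/2$ in \eqref{eq:nearpair} shows $t=O(L)$. Fix $\kappa\in(0,1)$ with $\psi_j(\kappa)\ge\frac{1+\epsilon/2}{1+\epsilon}\kappa I_j$ for both $j$. For all $\lambda>0$, concavity gives
\[
\frac{H_j(\kappa,t)}{\kappa}\ge\frac{1+\epsilon/2}{1+\epsilon}\cdot\frac{H_j(\lambda,t)}{\lambda}.
\]
Condition \eqref{eq:nearpair} fails at $\lambda=0$. If it holds with $c=1+\epsilon$ at some $\lambda<\kappa$, the display shows that it holds with $c=1+\epsilon/2$ at $\kappa$. So, with $\gamma=\epsilon\kappa/6$, for each $j$ there is $\lambda_j\in[\kappa,1]$ such that
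\begin{equation}
H_j(\lambda_j,t)\ge(1-\lambda_j)\log k+\lambda_jL+3\gamma L.\label{eq:slack}
\end{equation}

For candidates with $d(u,v)>R$ we now define an event $E_{vu}$, on which $v$ rules out $u$, with $\PP_u(E_{vu})\le n^{-1-\gamma}$.

(i) If $d(u,v)>2t$, let $E_{vu}=\{S(C_v(t))\ge(1+\epsilon/2)L\}$. The bound follows from \eqref{eq:null}.

(ii) If $d(u,v)\le2t$ and $\rho_t(u,v)>M$, let $E_{vu}=\{Z_{vu}(t)>0\}$. By \eqref{eq:bhat}, both $\PP_u(E_{vu})$ and $\PP_v(E_{vu}^c)$ are at most $n^{-3}$.

(iii) If $u\in B_t(v,M)$, then $R<2\sqrt M$. Let $A$ and $A'$ be the triangles at $v$ and at $u$ from Lemma \ref{lem:tri}. By identifiability and \eqref{eq:persist}, we can choose one site at each time $R<s\le t$ so that the resulting set $J$ lies either in $C_u(t)\setminus C_v(t)$ (put $j=0$) or in $C_v(t)\setminus C_u(t)$ (put $j=1$). The sets $A,A',J$ are disjoint. Let $\lambda=\lambda_j$ and
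\[
Y=S(A')+(-1)^jS(J),\qquad \Psi=a\psi_0(\lambda)+|J|\psi_j(\lambda),
\]
so that $\E_ve^{\lambda Y}=\E_ue^{-(1-\lambda)Y}=e^{-\Psi}$. Define $x$ by $\lambda x+\Psi=\log k+\gamma L$, and let
\[
E_{vu}=\{S(A)\ge I_1a-\gamma L\}\cap\{Y\le x\}.
\]
Markov's inequality gives $\PP_v(Y>x)\le n^{-\gamma}/k$. Together with independence and \eqref{eq:null}, it also gives
\begin{align*}
\log\PP_u(E_{vu})&\le-I_1a+\gamma L+(1-\lambda)x-\Psi\\
&=\frac{(1-\lambda)\log k+\gamma L-\Psi-\lambda I_1a}{\lambda}.
\end{align*}
Since $|J|\ge t-R$, we have $\Psi+\lambda I_1a\ge H_j(\lambda,t)-o(L)$. By \eqref{eq:slack}, the last expression is at most $-(1+\gamma)L$.

Under $\PP_v$, all the events $E_{vu}$ occur except with probability $n^{-\Omega(1)}$. Indeed, case (i) involves a single event, covered by \eqref{eq:far} and \eqref{eq:conepass}. Case (ii) contributes at most $n^{-2}$. Case (iii) involves at most $M^{\sqrt M}=n^{o(1)}$ triangles $A$, each of size at most $M$ and covered by \eqref{eq:tripass}. By Lemma \ref{lem:count} it involves at most $kn^{o(1)}$ variables $Y$.

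If some $v$ rules out every $u$ with $d(u,v)>R$, stop at time $t$ and output such a $v$. Otherwise wait until time $\max(t,M)$ and output a most likely candidate. At that time any two cones differ in more than $M$ sites, by identifiability. So $\PP_u(D=v)\le n^{-1-\gamma}+n^{-3}$ whenever $d(u,v)>R$, and $\E_v[T]\le t+o(1)$ for all $v$.

Finally, with probability $\alpha-\epsilon/2$, skip this procedure and output a uniform candidate at time $0$. The result satisfies \eqref{eq:pair} and has the required run time.
\end{proof}

\subsection{An optimal estimator for the total constraint}

Under the total constraint, comparing likelihoods in pairs and taking a union bound does not reach the constant $I_*$. We use the following list decoder instead.

\begin{lemma}\label{lem:list}
For each $\eta>0$ there are $\lambda,K>0$, depending only on $\eta,Q_0,Q_1$, with the following property. In any network, given $U\subseteq V_n$ and the signals at $q$ consecutive times ending at $t$, one can compute a list of at most $Kq$ candidates such that, for every $v\in U$, the list contains some $u$ with $\N_u(t)=\N_v(t)$, except with $\PP_v$-probability at most
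\[
\exp\big(-\lambda\,[(I_*-\eta)q-\log|U|]\big).
\]
\end{lemma}

\begin{proof}
The idea is that one forecast of the next observation can fit only boundedly many affected sets. We list those sets. As long as the true set is not listed, its posterior probability grows at rate nearly $I_*$, and this cannot continue for long.

Choose $\lambda\in(0,1)$ with $\psi_j(\lambda)>\lambda(I_*-\eta)$ for both $j$, and let $\theta=e^{-\lambda(I_*-\eta)}$. Let $\Omega$ be a finite set containing every $\N_u(t)$, $u\in U$. For $X\subseteq\Omega$, let $P_X$ be the law of one round of signals on $\Omega$ when $X$ is affected, and let $p_X=dP_X/dP_\emptyset$. Say that a probability density $\mu$ \emph{fits} $X$ if
\[
\phi(X,\mu):=\int p_X^{1-\lambda}\mu^\lambda\,dP_\emptyset>\theta.
\]
We claim that no $\mu$ fits more than $K$ sets.

We use the following fact \cite{BB05}. For every $m$ there is $K$ such that, given more than $K$ distinct sets, one can find $m$ of them, $X_1,\dots,X_m$, and points $w_1,\dots,w_m$ on which their traces are the $m$ singletons, the $m$ complements of singletons, or a strict chain. (To see this, repeatedly choose a point $w_i$ that splits the family, take $X_i$ from the smaller part, and keep the larger part. Then use Ramsey's theorem to make the incidence matrix constant on the diagonal and constant above it.)

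Suppose $\mu$ fits all of $X_1,\dots,X_m$. By H\"older's inequality, passing to marginals does not decrease $\phi$, so we may take $\Omega=\{w_1,\dots,w_m\}$. For singletons, H\"older's inequality gives
\[
\frac1m\sum_i\phi(X_i,\mu)\le\Big\|\frac1m\sum_ie^{(1-\lambda)\ell(y_{w_i})}\Big\|_{L^{1/(1-\lambda)}(P_\emptyset)}.
\]
By the law of large numbers in $L^{1/(1-\lambda)}$, the right side tends to $e^{-\psi_1(\lambda)}<\theta$ as $m\to\infty$. For complements of singletons, exchange $Q_0$ and $Q_1$; the limit is $e^{-\psi_0(\lambda)}<\theta$.

For a chain of length $m=r^2$, keep every $r$th set. By \eqref{eq:bhat}, maximum likelihood among these $r$ sets errs with probability at most $re^{-br}$. The decision region of some $X_i$ has $\mu$-probability at most $1/r$. H\"older's inequality on this region and on its complement gives
\[
\phi(X_i,\mu)\le r^{-\lambda}+(re^{-br})^{1-\lambda},
\]
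which tends to $0$. For large $m$ all three cases are impossible, and the claim follows.

Now start from the uniform prior on $U$. Let $\pi_s$ be the posterior given the signals in the window before time $s$, and let $\mu_s=\sum_u\pi_s(u)p_{\N_u(s)}$. For each set of the form $\N_u(s)$, $u\in U$, that $\mu_s$ fits, put one such $u$ on the list. By Bayes' rule,
\[
\E_v[\pi_{s+1}(v)^{-\lambda}\mid\text{past}]=\pi_s(v)^{-\lambda}\,\phi(\N_v(s),\mu_s).
\]
Let $F$ be the event that $\mu_s$ fits $\N_v(s)$ for no $s$ in the window. Each $\mu_s$ is determined by the past, so iterating gives
\[
\PP_v(F)\le\E_v[\mathbf 1_F\,\pi_{t+1}(v)^{-\lambda}]\le|U|^\lambda\theta^q.
\]
Outside $F$, some listed $u$ has $\N_u(s)=\N_v(s)$ for some $s\le t$, and hence $\N_u(t)=\N_v(t)$.
\end{proof}

\begin{theorem}\label{thm:tot}
Let $t=\tau_\tot(1+\epsilon)$ and $t'=t+\lceil\sqrt t\,\rceil$. On every network obeying the degree bound, identifiable or not, some estimator $D$ based on $y(0),\dots,y(t')$ satisfies
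\[
\PP_v\big(d(D,v)\le R\ \text{ or }\ \N_D(t')=\N_v(t')\big)=1-o(1),
\]
uniformly in the network and in $v$. Moreover,
\[
W_\tot\le(1-\alpha+\epsilon)\tau_\tot(1+\epsilon).
\]
\end{theorem}

\begin{proof}
On an identifiable network the second alternative means $D=v$. The bound on $W_\tot$ then follows by stopping at time $0$ with probability $\alpha-\epsilon/2$, and at time $t'$ otherwise. To prove the first statement, we reduce the candidates to about $k$, thin them out using triangles, and apply Lemma \ref{lem:list}.

In this proof let $L=\max(\log k,\sqrt{\log n})$, $M=\lceil4L/b\rceil$ and $a=a_R(t)$. Then $t=O(L)$. By \eqref{eq:far} and \eqref{eq:neartot}, the quantity $I_1a+I_*t$ is at least $(1+\epsilon)\log k$ and at least a constant multiple of $L$. So for some constant $\gamma>0$,
\begin{equation}
I_1a+I_*t\ge\log k+6\gamma L.\label{eq:slack2}
\end{equation}
Let $v$ be the source. For any deterministic time $s$, w.h.p.
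\begin{equation}
d(u,v)\le2s,\ Z_{vu}(s)\le0\ \Longrightarrow\ u\in B_s(v,M)\label{eq:local}
\end{equation}
for all candidates $u$. Indeed, by Lemma \ref{lem:count} and \eqref{eq:bhat}, the failure probability is at most $\sum_{i>M}k(i+1)^{2\sqrt i}e^{-bi}=O(ke^{-2L})$.

\emph{Step 1: a first estimate.} A candidate $u$ passes the \emph{cone test} if $|C_u(t)|\le t^2/2$ or $S(C_u(t))\ge(1+\epsilon/2)\log n$. It passes the \emph{triangle test} if $R\ge2\sqrt M$, or if $S(A)\ge I_1a-\gamma L$ for every $2M$-triangle $A$ at $u$.

When $R<2\sqrt M$ there are $e^{o(L)}$ such triangles at $v$, each of size $O(L)$. So $v$ passes both tests w.h.p., by \eqref{eq:conepass} and \eqref{eq:tripass}. By \eqref{eq:null}, w.h.p.\ no $u$ with $d(u,v)>2t$ passes the cone test. Let $u_1$ maximize $S(C_u(t))$ among the candidates that pass both tests. (Here and below, output an arbitrary candidate if a required set is empty.) By \eqref{eq:local} and Lemma \ref{lem:count}, w.h.p.
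\[
u_1\in B_t(v,M),\qquad d(u_1,v)\le2\sqrt M.
\]
If $R\ge2\sqrt M$, we output $u_1$ and are done.

Assume $R<2\sqrt M$, and put $N=ke^{-I_1a+2\gamma L}$. Let $X_s$ count the $u\in B_s(v,2M)$ that pass the triangle test and have $d(u,v)>R$. For $\min(R,t)\le s\le t$, the triangles with horizon $s$ are the same as those with horizon $t$. For these $s$, Lemmas \ref{lem:count} and \ref{lem:tri} and \eqref{eq:null} give
\begin{equation}
\E_v[X_s]\le ke^{o(L)}e^{-I_1a+\gamma L}=o(N).\label{eq:survivors}
\end{equation}
If $N\le1$, then $X_t=0$ w.h.p., and again we output $u_1$.

\emph{Step 2: a set that depends only on early signals.} Assume $N>1$. Then \eqref{eq:slack2} gives $I_*t\ge4\gamma L$, so $t_0=\lceil4\sqrt M\,\rceil$ satisfies $R<t_0=o(t)$. Let $u_2$ maximize $S(C_u(t_0))$ over the candidates in $\N_{u_1}(t_0)$. For the analysis, let $u^*$ maximize it over the candidates in $\N_v(2t_0)$. Break ties by one fixed order.

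By \eqref{eq:local}, w.h.p.\ $u^*\in B_{t_0}(v,M)$, so $d(u^*,v)\le2\sqrt M$. Then w.h.p.
\[
u^*\in\N_{u_1}(t_0)\subseteq\N_v(2t_0),
\]
which forces $u_2=u^*$. We may therefore analyze the rest of the procedure with $u^*$ in place of $u_2$.

Let $U$ consist of the members of $B_{t_0}(u_2,M)$ that pass the triangle test. After the replacement, $U$ depends only on $y(0),\dots,y(t_0)$. By Lemma \ref{lem:count} and the triangle inequality, w.h.p.\ $v\in U\subseteq B_{t_0}(v,2M)$.

\emph{Step 3: the output.} If $|U|>N$, output a uniform element of $U$. By \eqref{eq:survivors}, the probability that this case occurs and the output is farther than $R$ from $v$ is at most $\E_v[X_{t_0}]/N+o(1)=o(1)$.

If $|U|\le N$, apply Lemma \ref{lem:list} to the signals at times $t_0+1,\dots,t$, which are independent of $U$. By \eqref{eq:slack2},
\[
(I_*-\eta)(t-t_0)-\log N\ge4\gamma L-\eta t-I_*t_0\ge\gamma L
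\]
for a small constant $\eta$. So we obtain at most $Kt$ candidates, and w.h.p.\ one of them affects the same vertices as $v$ from time $t$ on. Output the listed candidate that is most likely given $y(t+1),\dots,y(t')$ alone. By \eqref{eq:persist}, a candidate $u$ with $\N_u(t')\ne\N_v(t')$ differs from $v$ at each of these times. By \eqref{eq:bhat}, such a candidate is chosen with probability at most $Kte^{-b\sqrt t}+o(1)=o(1)$.
\end{proof}

\section{Applications to exact and approximate location}

To apply the theorems we only need to evaluate the two times $\tau$. We start with exact location.

\begin{corollary}\label{cor:exact}
Let $R=0$. Uniformly in $3\le k\le n$,
\begin{align*}
W_\tot&\sim(1-\alpha)\max\left\{\sqrt{\frac{2\log n}{I_1}},\ \frac{\log k}{I_*}\right\},\\
W_\pair&\sim(1-\alpha)\max_{j}\inf_{0<\lambda<1}\frac{(1-\lambda)\log k+\lambda\log n}{\psi_j(\lambda)}.
\end{align*}
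\end{corollary}

\begin{proof}
Here $a_R(t)=1$. This term contributes $O(1)$ to \eqref{eq:neartot}, and at most $\lambda(I_0+I_1)=o(\lambda\log n)$ to \eqref{eq:nearpair}. The second maximum is at least $\log n/I_*$, so \eqref{eq:far} does not affect $\tau_\pair$. Solve for $t$ and let $\epsilon\to0$.
\end{proof}

Thus, under the total constraint, large degrees have no first-order effect until $\log k$ reaches order $\sqrt{\log n}$. The infimum in the second formula is, to first order, the number of samples that a fixed-length test of $Q_j$ against $Q_{1-j}$ needs for error probabilities $1/k$ and $1/n$ \cite{Hoeffding65,Blahut74}. The maximum over $j$ moves from $\log n/I_*$ for bounded $k$ to $\log n/C$ for $k=n$, where $C=\max\psi_0$ is the Chernoff information. For $Q_0=N(0,1)$ and $Q_1=N(\mu,1)$ we have $\psi_j(\lambda)=\mu^2\lambda(1-\lambda)/2$, and so
\[
W_\pair\sim\frac{2(1-\alpha)}{\mu^2}\left(\sqrt{\log k}+\sqrt{\log n}\right)^2.
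\]

Next we let the radius grow. On the line, a radius $R\ll\sqrt{\log n}$ reduces $T^*_\pair$ by a factor of order $R$ \cite{SP20}. On the slowest networks such a radius gains nothing, and the order of the run time changes only at a critical radius.

\begin{corollary}\label{cor:radius}
Suppose $\log k/\log n\to\delta$ and $R^2/\log n\to r\in[0,\infty]$. Define
\[
r_\tot=\frac{4\delta}{I_1},\qquad
r_\pair=4\inf_{0<\lambda\le1}\frac{(1-\lambda)\delta+\lambda}{\lambda I_1+\psi_0(\lambda)}.
\]
\begin{enumerate}
\item Under either constraint, $W=\Theta(\log n)$ if $r$ is below the corresponding critical value, and $W=\Theta(\sqrt{\log n})$ if $r$ is above it.
\item If $\delta=0$, then $r_\pair=4/(I_0+I_1)$, and for $r<r_\pair$,
\[
W_\pair\sim(1-\alpha)\,\frac{\log n-(I_0+I_1)R^2/4}{I_*}.
\]
\item If $r>8/I_1$, then
\[
W_\pair\sim W_\tot\sim(1-\alpha)\sqrt{2\log n/I_1}.
\]
\end{enumerate}
\end{corollary}

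\begin{proof}
Take $c$ close to $1$. Both times $\tau(c)$ are always $O(\log n)$ and $\Omega(\sqrt{\log n})$. We have $a_R(t)\le(r/4+o(1))\log n$. Below the critical value, the term containing $a_R(t)$ therefore covers at most a fixed fraction, less than one, of the right side of \eqref{eq:neartot} or \eqref{eq:nearpair}. Since $\psi_j(\lambda)\le\lambda I_j$, covering the rest requires $t=\Omega(\log n)$. Above the critical value, that term alone suffices for some $t=O(\sqrt{\log n})$. This proves the first part.

For the second part, $H_j(\lambda,t)/\lambda\le(I_0+I_1)a_R(t)+I_jt$, and the ratio of the two sides tends to $1$ uniformly as $\lambda\downarrow0$. For fixed $\lambda>0$ the term $\log k$ is negligible. Hence $I_*\tau_\pair(c)=c\log n-(I_0+I_1)R^2/4+o(\log n)$.

For the third part, the least $t$ satisfying \eqref{eq:far} is at most $R/2$, so $a_R(t)>t^2/2$. Then \eqref{eq:neartot} holds, and \eqref{eq:nearpair} holds with $\lambda=1$.
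\end{proof}

Finally we drop identifiability. On a finite graph, for example, the source can never be located with certainty. Still, everything that can be learned about it is learned by the same deadline.

\begin{corollary}\label{cor:deadline}
Fix $\epsilon\in(0,1)$ and let
\[
t^*=\Big\lceil(1+\epsilon)\max\Big\{\sqrt{2\log n/I_1},\ \log k/I_*\Big\}\Big\rceil.
\]
Uniformly over all networks obeying the degree bound and all sources $v$, the following hold.
\begin{enumerate}
\item The affected set $\N_v(t^*)$ can be recovered exactly from $y(0),\dots,y(t^*)$ with probability $1-o(1)$.
\item For every estimator, even one that sees all signals at all times, there is one that stops at time $t^*$ and whose output law is within $o(1)$ of the original in total variation.
\end{enumerate}
Both statements fail if $1+\epsilon$ is replaced by $1-\epsilon$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:tot}, with $R=0$ and $\epsilon/2$ in place of $\epsilon$, gives $D$ with $\N_D(t^*)=\N_v(t^*)$ w.h.p. For the second part, simulate the signals after time $t^*$ from $\PP_D$ and run the given estimator. When $\N_D(t^*)=\N_v(t^*)$, the simulated signals have exactly the right conditional law.

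On combs and fans, the affected set determines the source, and unlimited observation finds it almost surely. However, \eqref{eq:converse} shows that at the earlier time every estimator misses some source w.h.p.\ on one of these networks. So both statements fail there.
\end{proof}

\section{Conclusion}

We determined how long a network can hide the source of a noisily observed cascade, in terms of the number of candidates, the maximum degree and the confidence radius. Combs and fans are extremal under both error constraints. Our results are first-order statements for fixed $\alpha$, and the upper and lower bounds need not match at the critical radius itself. Open questions include the behavior in that critical window, the worst case when $\alpha$ decays with $n$ or when $V_n$ must be a ball, and whether random cascades obey a comparable deadline.

\begin{thebibliography}{14}
\bibitem{SP20} A. Sridhar and H. V. Poor, ``Sequential estimation of network cascades,'' in \emph{Proc. 54th Asilomar Conf. Signals, Systems, and Computers}, 2020, pp. 1507--1511; arXiv:1912.03800.
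\bibitem{SP23} A. Sridhar and H. V. Poor, ``Quickest inference of network cascades with noisy information,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023; arXiv:2110.08115.
\bibitem{SP21} A. Sridhar and H. V. Poor, ``Bayes-optimal methods for finding the source of a cascade,'' in \emph{Proc. IEEE ICASSP}, 2021, pp. 5190--5194.
\bibitem{SRP23} A. Sridhar, T. Routtenberg, and H. V. Poor, ``Quickest inference of susceptible-infected cascades in sparse networks,'' arXiv:2302.05418, 2023.
\bibitem{SZ11} D. Shah and T. Zaman, ``Rumors in a network: Who's the culprit?'' \emph{IEEE Trans. Inf. Theory}, vol. 57, pp. 5163--5181, 2011.
\bibitem{Fanti} G. Fanti \emph{et al.}, ``Hiding the rumor source,'' arXiv:1509.02849, 2015.
\bibitem{Waniek} M. Waniek \emph{et al.}, ``Social diffusion sources can escape detection,'' arXiv:2102.10539, 2021.
\bibitem{PPV11} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, pp. 4903--4925, 2011.
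\bibitem{Verdu90} S. Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, pp. 1019--1030, 1990.
\bibitem{Derrida81} B. Derrida, ``Random-energy model: An exactly solvable model of disordered systems,'' \emph{Phys. Rev. B}, vol. 24, pp. 2613--2626, 1981.
\bibitem{Burnashev76} M. V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Inf. Transm.}, vol. 12, no. 4, 1976.
\bibitem{BB05} J. Balogh and B. Bollob\'as, ``Unavoidable traces of set systems,'' \emph{Combinatorica}, vol. 25, pp. 633--643, 2005.
\bibitem{Hoeffding65} W. Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, vol. 36, pp. 369--401, 1965.
\bibitem{Blahut74} R. E. Blahut, ``Hypothesis testing and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, pp. 405--417, 1974.
\end{thebibliography}

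\end{document}
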